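# Likelihood ratio tests and confidence intervals for misspecified Cox models with many covariates and rare events

Claude

*Autonomous unpublished manuscript*

## Abstract

Shao and Guo (2025) showed that the likelihood ratio statistic of a misspecified Cox model has a weighted chi-square limit. Their theorem holds the number of covariates and the event probability fixed.

We let the number $p$ of covariates, the number $k$ of tested coefficients and the event probability vary. Let $D\to\infty$ be the expected number of events. We assume that $p\le D^{1-1/K}$ for some constant $K$, that the covariate paths are sub-Gaussian, the signal bounded and the weights non-degenerate, and that a positive fraction of subjects reach the end of follow-up. Neither sparsity nor a lower bound on the event probability is needed.

The weighted chi-square approximation, with true or estimated weights, then holds if $p^2=o(D\sqrt k)$. This condition is sharp for every growth rate of $k$. A jackknifed likelihood ratio test is valid over the whole range $k\le p\le D^{1-1/K}$. So is a translated likelihood confidence interval for one coefficient. In a 1:1 randomized trial, the test of the hypothesis that treatment is independent of all other data needs no correction in this range.

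## 1 Introduction

Inference for the Cox model[1] under misspecification rests on the sandwich variance of Lin and Wei[2] (1989). Shao and Guo[3] (2025) used it to calibrate the partial likelihood ratio statistic, and obtained a robust likelihood confidence interval (CI). Their weighted chi-square limit parallels those of Foutz and Srivastava[4] (1977) and Kent[5] (1982) for parametric models, and of Lumley and Scott[6] (2013) for Cox models fitted to survey data.

Their motivating trial had 3,224 participants but only 40 events. With such data, one needs to know how many covariates a given number of events can support, and what to do when there are more. A limit theorem for one fixed distribution answers neither question.

For sums of independent terms much is known. Portnoy[7] (1988) justified the chi-square approximation for a simple hypothesis in exponential families when $p^{3/2}/n\to0$. Chardon, Pathak and Zhivotovskiy[8] (2026) showed this rate to be sharp for null logistic regression with Gaussian design. Spokoiny[9] (2012) gave likelihood expansions under misspecification. Lin et al[10] (2024) showed that the jackknife extends normal inference for functionals of Z-estimators from $p\ll n^{1/2}$ to $p\ll n^{2/3}$, up to logarithms.

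The log partial likelihood is not such a sum. Xia, Nan and Li[11] (2021) treat a correct Cox model under conditions that include $p^2\log p=o(n)$. Kong et al[12] (2018) allow misspecification but use sparsity. Ye, Zhang and Zhou[13] (2022) treat a correct model with Gaussian covariates and $p$ proportional to $n$.

In this article we prove the following, under conditions (C1)–(C4) of Section 2.

- The theorem of Shao and Guo, including the estimated weights, holds whenever $p^2=o(D\sqrt k)$ (Theorem 2). This reads $p=o(D^{1/2})$ for one coefficient and $p=o(D^{2/3})$ for the global test. No logarithm is lost, and $n$ does not appear.
- A jackknifed statistic is valid for all $k\le p\le D^{1-1/K}$ (Theorem 3).
- For $k=1$, a translate of their CI is valid in the same range. Under the null hypothesis of a 1:1 randomized trial, their original CI is valid too (Theorem 4).
- If $p^2/(D\sqrt k)$ stays away from zero, the uncorrected approximation fails for some correctly specified models (Theorem 5).

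Extrapolation over sample sizes is the generalized jackknife of Schucany, Gray and Owen[14] (1971), with proportional subsample sizes as in Jiao and Han[15] (2017) and Koltchinskii[16] (2022). Chang and Kuchibhotla[17] (2026) give related high-order corrections for smooth functionals. We also borrow the leave-one-out analysis of iterates from Ma et al[18] (2020). Our main step is to continue the maximized partial likelihood analytically along the line through the true and empirical distributions.

## 2 The result of Shao and Guo (2025), and our conditions

Let $O_i=(X_i,\delta_i,Z_i)$, $i\le n$, be iid with law $P$ and empirical law $P_n$. Here $X$ is the follow-up time, $\delta$ the event indicator and $Z(t)\in\mathbb R^p$ the covariate path, set to zero for $t>X$. Put $Y(t)=I\{X\ge t\}$. The log partial likelihood is
$$l(\beta)=\sum_i\delta_i\Big[\beta^TZ_i(X_i)-\log\sum_jY_j(X_i)e^{\beta^TZ_j(X_i)}\Big].$$
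No hazard model is assumed, and ties are allowed. Define
$$\pi=P(\delta=1),\quad D=n\pi,\quad \mu g=\pi^{-1}E\{\delta g(X)\},\quad s^{(r)}(\beta,t)=E\{Y(t)e^{\beta^TZ(t)}Z(t)^{\otimes r}\},$$
and $\bar Z=s^{(1)}/s^{(0)}$. Let
$$A(\beta)=\mu\big[s^{(2)}/s^{(0)}-\bar Z^{\otimes2}\big],\qquad B(\beta)=\pi^{-1}E\,w(\beta)^{\otimes2},$$
$$w(\beta)=\delta\{Z(X)-\bar Z(\beta,X)\}-\pi\mu\big[Ye^{\beta^TZ}(Z-\bar Z)/s^{(0)}\big].$$
Replacing $P$ by $P_n$, with $\pi$ unchanged, gives $\mu_n,S^{(r)},\hat A,\hat B$ and $W$. The matrices are those of Lin and Wei divided by $\pi$, a factor that cancels in the weights below.

We assume that $\pi^{-1}E\{\delta Z(X)\}=\mu\bar Z(\beta,\cdot)$ has a solution $\beta^*$ with $A=A(\beta^*)$ positive definite. Write $B=B(\beta^*)$ and $\beta=(\varphi,\eta)$, with $\dim\varphi=k$. The likelihood ratio statistic is
$$2\Delta=2\{\sup_\beta l(\beta)-\sup_\eta l(\varphi^*,\eta)\}.$$
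Let $\lambda_1\ge\dots\ge\lambda_k$ be the eigenvalues of $(A^{-1}BA^{-1})_{11}\{(A^{-1})_{11}\}^{-1}$. Let $\hat\lambda_j$ be their estimates from $\hat A(\hat\beta)$ and $\hat B(\hat\beta)$, where $\hat\beta$ maximizes $l$. Denote by $F$ and $\hat F$ the distribution functions of $\sum\lambda_j\chi_j^2$ and $\sum\hat\lambda_j\chi_j^2$, for independent $\chi^2(1)$ variables $\chi_j^2$.

*Theorem 1 (Shao and Guo).* For a fixed $P$ satisfying the conditions of Lin and Wei, $2\Delta$ converges in distribution to $F$, and the $\hat\lambda_j$ are consistent.

From now on $P$, $p$ and $k$ may depend on $n$. For a function $g$ on $[0,\tau]$, let $\|g\|_V=\|g\|_\infty+\mathrm{TV}(g)$, where TV is total variation. Put
$$|v|^2=v^TAv,\qquad \zeta(v)=|v|+\|v^TZ\|_V,\qquad \kappa=1+\delta/\pi .$$
We assume the following for a fixed constant $K$.

- **(C1)** All events occur in $[0,\tau]$, and $P(X\ge\tau)\ge1/K$.
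- **(C2)** $|\beta^*|\le K$, and $E[\kappa\exp\{\zeta(u)^2/K^2\}]\le4$ whenever $|u|=1$.
- **(C3)** $\sum_j\lambda_j^2\ge k/K$.
- **(C4)** $D\to\infty$ and $p\le D^{1-1/K}$.

Condition (C2) makes the covariates sub-Gaussian both overall and among subjects with an event. A fixed law meets all four conditions if it satisfies (C1), its paths are uniformly bounded in $\|\cdot\|_V$, and some weight is non-zero.

A linear reparametrization that preserves the subspace $\{\varphi=0\}$ changes neither $\Delta$ nor the true or estimated weights. We therefore take $A=I$. Then $|\cdot|$ is the Euclidean norm, and the $\lambda_j$ are the eigenvalues of $B_{11}$. Let $\Pi$ project on the first $k$ coordinates, and put
$$y_i=D^{-1/2}\Pi w_i(\beta^*),\qquad \xi=\sum_iy_i,\qquad \varepsilon=(p/D)^{1/2}+D^{-3/10}.$$

## 3 Asymptotic distribution of the likelihood ratio test statistic

Constants $C,c$ depend only on $K$ and on the order of the expansion in use. The symbol $\Lambda$ denotes a deterministic factor of size $D^{o(1)}$, so that $\Lambda\varepsilon\to0$. All of these may change from line to line. An event holds *with overwhelming probability* (w.o.p.) if it fails with probability $O(D^{-a})$ for every $a$. We write functions of $\beta$ as functions of $h=\beta-\beta^*$, and allow complex $h$.

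### 3.1 Uniform bounds

Let $L=\{\log(n/\kappa)\}^{2/3}$ and $\bar\zeta^2=\sum_{j\le p}\zeta(e_j)^2$, where $e_j$ are the coordinate vectors. Then $\zeta(v)\le|v|\bar\zeta$, and $\bar\zeta/\sqrt p$ obeys the bound in (C2) by Jensen's inequality. Since $n/\kappa\ge D/2$, for $|v|\le K$ and every $a$,
$$\kappa e^{CL}/n\le\Lambda/D,\qquad nP\{\zeta(v)>L/4\}+nP\{\bar\zeta>\sqrt pL\}=O(D^{-a}).\tag{1}$$
So w.o.p. $\zeta_i(\beta^*)\le L_i$ and $\bar\zeta_i\le\sqrt pL_i$ for all $i$.

We measure vector and matrix valued functions by the supremum, over real unit $u$, of the norm of $u^Tg$ or $u^Tgu$. By (C1), (C2) and the Cauchy–Schwarz inequality, $s^{(0)}(0,t)\ge c$ on $[0,\tau]$. Also $\|s^{(r)}(0)\|_V\le C$ and $\|s^{(r)}(h)-s^{(r)}(0)\|_V\le C|h|$ for $|h|\le1$ and $r\le2$. Fix a constant $\rho\in(0,1]$ such that
$$\|s^{(0)}(h)/s^{(0)}(0)-1\|_V\le\tfrac14,\qquad\|A(h)-I\|\le\tfrac14\qquad(|h|\le\rho).$$
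We work on the random convex set
$$H=\{h\in\mathbb C^p:\ |h|\le\rho,\ \zeta_i(h)\le L_i\text{ for all }i\}.$$

Put $\Theta_h=C\exp\{C\zeta(\beta^*)+C\zeta(h)\}$. Call a family $\{f_h(O):|h|\le\rho\}$ *admissible* if, for some fixed unit $u$,
$$|f_h|\le\kappa\Theta_h\zeta(u)^2,\qquad|f_h-f_{h'}|\le\kappa\Theta_h\Theta_{h'}\zeta(u)^2\zeta(h-h').$$

*Lemma 1.* For any $\exp(CD\varepsilon^2)$ given admissible families, w.o.p. all satisfy $\sup_{h\in H}|(P_n-P)f_h|\le C'\varepsilon$. For any $D^C$ given admissible families, w.o.p. all satisfy $|(P_n-P)f_0|\le\Lambda D^{-1/2}$.

*Proof.* Define
$$\tilde f_h=f_h\,I\{\zeta(\beta^*)\le L,\ \bar\zeta\le\sqrt pL\}\min\{1,(2-\zeta(h)/L)_+\}.$$
By (1), $|P(f_h-\tilde f_h)|\le1/D$, and w.o.p. $P_nf_h=P_n\tilde f_h$ on $H$.

The family $\tilde f_h$ is admissible with a larger constant. Put $g=\tilde f_h-\tilde f_{h'}$ and $t=\min(1,\sqrt p|h-h'|)$. By (1), $|g|\le\Lambda t\,\zeta(u)^2/\pi$. Hölder's inequality, (C2) and $\kappa\le2/\pi$ then give
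$$E|g|^m\le C\,m!\,|h-h'|^2\pi^{-1}(\Lambda t/\pi)^{m-2}\qquad(m\ge2).$$
By Bernstein's inequality, with probability at least $1-4e^{-x}$,
$$|(P_n-P)g|\le C|h-h'|\sqrt{x/D}+\Lambda tx/D.$$
The same holds for $\tilde f_0$, with $|h-h'|$ and $t$ replaced by one. Taking $x=\log^2D$ proves the second claim.

For the first claim, chain from $0$ along $2^{-j}$-nets of the ball, $j\ge1$. These have at most $e^{Cjp}$ points. Use $x=C''jD\varepsilon^2$ at level $j$. Since $D\varepsilon^2\ge\max(p,D^{2/5})$, a union bound applies. The increments sum to at most
$$\sum_j\{C2^{-j}\sqrt j\,\varepsilon+\Lambda j\varepsilon^2\min(1,\sqrt p\,2^{-j})\}\le C\varepsilon+\Lambda\varepsilon^2.\qquad\square$$

We apply the lemma to $f_{h,t}=Y(t)e^{(\beta^*+h)^TZ(t)}\{u^TZ(t)\}^r$, for $r\le2$ and $u$ in a $1/4$-net of the sphere. Such a net controls the norms of linear and quadratic forms.

For uniformity in $t$, consider the increasing process $I\{X<t\}+\sum_j\mathrm{TV}(e_j^TZ;[0,t])$, whose mean is at most $Cp$. Partition $[0,\tau]$ into $O(D^3)$ points and open intervals, on each of which its oscillation $\omega$ has mean at most $D^{-2}$. On such a cell, $f_{h,t}$ varies by at most $\Theta_h\zeta(u)^2\min(1,\omega)$. This is an admissible family with mean $O(1/D)$. Moreover $\|f_{h,\cdot}\|_V\le\Theta_h\zeta(u)^2$, which is also admissible. Hence, w.o.p., for all $h\in H$ and $r\le2$,
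$$\|S^{(r)}(h)-s^{(r)}(h)\|_\infty\le C\varepsilon,\qquad\|S^{(r)}(h)\|_V\le C,\qquad|(P_n-P)\delta Z(X)|/\pi\le C\varepsilon.\tag{2}$$
At $h=0$ and in a fixed direction $u$, the first bound improves to $\Lambda D^{-1/2}$.

We must also integrate data-dependent functions against $\mu_n-\mu$. Partition $[0,\tau]$ into $O(D)$ cells, each a point or an open interval of $\mu$-mass at most $1/D$. Bernstein's inequality for unions of consecutive cells shows that, w.o.p., every interval $J$ satisfies
$$|(\mu_n-\mu)J|\le\Lambda\{(\mu J/D)^{1/2}+1/D\}.$$
If $g\ge0$, the set $\{g>x\}$ is a union of $N(x)$ disjoint intervals, with $\int_0^\infty N(x)dx\le\|g\|_V$. Apply the Cauchy–Schwarz inequality first over these intervals and then over $x$. Splitting a complex $g$ into four non-negative parts, we get, simultaneously for all $g$,
$$|(\mu_n-\mu)g|\le\Lambda\{(\|g\|_\infty\|g\|_V/D)^{1/2}+\|g\|_V/D\}.\tag{3}$$

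Now introduce the Banach algebra norm $\|g\|_*=\|g\|_\infty+\varepsilon\,\mathrm{TV}(g)$. Since $\Lambda(\varepsilon D)^{-1/2}=o(\varepsilon)$, (2) and (3) give
$$\|S^{(r)}(h)-s^{(r)}(h)\|_*\le C\varepsilon\quad(h\in H),\qquad|(\mu_n-\mu)g|\le\varepsilon\|g\|_*.\tag{4}$$

### 3.2 An expansion of every order

For a complex measure $Q$, define $\mu_Q$ and $S_Q^{(r)}$ by putting $Q$ in place of $P$. Let $v_Q=\pi^{-1}Q\{\delta Z(X)\}$ and
$$G(h;Q)=h^Tv_Q-\mu_Q\log\{S_Q^{(0)}(h)/S_Q^{(0)}(0)\}.$$
Then $l(\beta^*+h)-l(\beta^*)=D\,G(h;P_n)$. For complex $z$, put
$$Q_z=P+z(P_n-P),\qquad Q_z^{(i)}=Q_z-\frac zn(\mathrm{Dirac}_{O_i}-P).$$
The second measure does not depend on $O_i$. Let $\mathcal E$ be either $\mathbb C^p$ or $\{h:\Pi h=0\}$, with projection $\Pi_{\mathcal E}$.

*Lemma 2.* There is a constant $c>0$ such that, with $R=c/\varepsilon$ and for any fixed unit $u$, the following holds w.o.p. For $|z|\le R$ and $|\sigma|\le c$, the function $G(h;Q_z)+\sigma u^Th$ on $\mathcal E$ has a unique stationary point $h(z,\sigma)$ in $H$. This point and the stationary value $\Psi(z,\sigma)$ are analytic, and $|\Psi|\le C$. The same is true for every $Q_z^{(i)}$, and
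$$|\Psi-\Psi^{(i)}|\le C\gamma_i,\qquad\text{where }\gamma_i=R\kappa_ie^{CL_i}/n.$$

*Proof.* We have
$$\nabla G=v_Q-\mu_Q[S_Q^{(1)}/S_Q^{(0)}],\qquad\nabla^2G=-\mu_Q[S_Q^{(2)}/S_Q^{(0)}-(S_Q^{(1)}/S_Q^{(0)})^{\otimes2}].$$
Regard $v_Q,S_Q^{(r)},\mu_Q$ as inputs, measured in $|\cdot|$, in $\|\cdot\|_*$ and in the dual norm. While $\|S_Q^{(0)}/s^{(0)}(0)-1\|_*\le1/2$, the logarithm and the reciprocal are convergent power series in the algebra. So $G$, $\nabla G$ and $\nabla^2G$ are bounded Lipschitz functions of bounded inputs.

By (4), passing from $P$ to $Q_z$ moves the inputs by at most $Cc$ on $H$. Passing on to $Q_z^{(i)}$ moves $S_Q^{(r)}$ by at most $C\gamma_ip^{r/2}$ and $v_Q$ by at most $C\gamma_i\sqrt p$. It moves $\mu_Q$ and $h^Tv_Q$ by at most $C\gamma_i$. By (1), $\gamma_ip\le\Lambda\varepsilon\to0$. Hence, for small $c$, the map
$$\Phi(h)=\Pi_{\mathcal E}\{h+\nabla G(h;Q_z)+\sigma u\}$$
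is $\frac12$-Lipschitz on $H\cap\mathcal E$, and $|\Phi(0)|\le\rho/4$. The same holds for its analogue $\Phi^{(i)}$, and $|\Phi-\Phi^{(i)}|\le C\gamma_i\sqrt p$.

We next show that the iterates stay in $H$. Take $(z,\sigma)$ on a grid of mesh $D^{-2}$. Let $\theta_j$ and $\theta_j^{(i)}$, for $j\le j_0=\lceil2\log_2D\rceil$, be the iterates of $\Phi$ and $\Phi^{(i)}$ from zero. Set an iterate to zero if it is undefined or has norm above $\rho$. Since $\theta_j^{(i)}$ is independent of $O_i$, (1) shows that w.o.p. $\zeta_i(\theta_j^{(i)})\le L_i/4$ for all $i$, $j$ and grid points.

Suppose that all iterates before step $j$ lie in $H$. By contraction, those at step $j$ have norm at most $\rho/2$, and $|\theta_j-\theta_j^{(i)}|\le2C\gamma_i\sqrt p$. Therefore $\zeta_\ell(\theta_j-\theta_j^{(i)})\le\Lambda\varepsilon L_\ell$ for all $i,\ell$. Taking $\ell=i$ gives $\zeta_i(\theta_j)\le L_i/3$ for every $i$. This in turn gives $\zeta_\ell(\theta_j^{(i)})\le L_\ell/2$, which closes the induction.

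The ball of radius $1/D$ about $\theta_{j_0}$ lies in the interior of $H$. For parameters within $O(D^{-2})$ of the grid point, $|\Phi(\theta_{j_0})-\theta_{j_0}|\le CD^{-2}$. So $\Phi$ has a fixed point in that ball. It is unique in $H\cap\mathcal E$ by contraction, and analytic by the implicit function theorem. The same argument gives $h^{(i)}$, with $|h-h^{(i)}|\le C\gamma_i\sqrt p$. Finally, stationarity gives $|\Psi-\Psi^{(i)}|\le C\gamma_i+C|h-h^{(i)}|^2\le C\gamma_i$. $\square$

The tilt $\sigma$ is needed only in Section 4, so put $\sigma=0$ for now. At $z=1$ the stationary point is real, by uniqueness. It is the unique real maximizer over $\mathcal E$, because $l$ is concave with non-singular Hessian there.

Write $h(z)=\sum_{m\ge1}h_mz^m$ and $\Psi(z)=\sum_{m\ge2}\Psi_mz^m$, and mark the constrained problem by a superscript $0$. Cauchy's estimate gives $|h_m|+|\Psi_m|\le CR^{-m}$ for both problems. Thus for each fixed $M$, w.o.p.,
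$$\hat\beta-\beta^*=\sum_{m=1}^Mh_m+O(\varepsilon^{M+1}),\qquad2\Delta=2D\sum_{m=2}^M(\Psi_m-\Psi_m^0)+O(D\varepsilon^{M+1}).\tag{5}$$

### 3.3 The coefficients

For an observation $o=(X,\delta,Z)$, put
$$q_o=Ye^{(\beta^*+h)^TZ}/s^{(0)}(h)-1,\qquad \mu_og=\delta g(X)/\pi-\mu g,\qquad v_o=\delta Z(X)/\pi-v_P.$$
Expand the logarithm in $G(h;Q_z)$. Up to a term free of $h$, the coefficient of $z^a$ is the V-statistic with kernel
$$h^Tv_{o_1}-\mu_{o_1}\log s^{(0)}(h)-\mu q_{o_1}\qquad(a=1),$$
$$\frac{(-1)^a}a\mu[q_{o_1}\cdots q_{o_a}]+\frac{(-1)^{a-1}}{a-1}\mu_{o_1}[q_{o_2}\cdots q_{o_a}]\qquad(a\ge2).$$
For $b\ge1$, let $G_{ab}(o_1,\dots,o_a)$ be the symmetric $b$-linear form giving the term of degree $b$ in $h$. Define $G_{0b}$ in the same way from $G(h;P)$. Then
$$G_{01}=0,\qquad G_{02}[v,v]=-v^Tv/2,\qquad G_{11}(o)[v]=v^Tw/\pi.$$
Each kernel is *degenerate*, meaning that it has mean zero in each $o_j$. With $\Xi=\kappa e^{\zeta(\beta^*)}$, Leibniz's rule gives
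$$|G_{ab}(o_1,\dots,o_a)[v_1,\dots,v_b]|\le C\prod_{j\le a}\Xi_j\prod_{\ell\le b}\Big\{|v_\ell|+\sum_{j\le a}\zeta_j(v_\ell)\Big\}.\tag{6}$$
For independent observations and fixed vectors, the $L^2$ norm is therefore at most $C\pi^{-a/2}\prod|v_\ell|$.

Compare powers of $z$ in the stationarity equation, and in the identity $\Psi'(z)=\partial_zG(h;Q_z)|_{h=h(z)}$. This shows that $h_m$ and $\Psi_m$ are V-statistics of order $m$, with degenerate kernels given by
$$u^Tg_m=\sum_{(a,b)\ne(0,0),(0,1)}(b+1)\sum G_{a,b+1}[\Pi_{\mathcal E}u,g_{m_1},\dots,g_{m_b}],$$
$$m\psi_m=\sum_{a,b\ge1}a\sum G_{ab}[g_{m_1},\dots,g_{m_b}].\tag{7}$$
The inner sums run over positive $m_j$ with $m_1+\dots+m_b=m-a$. The factors take disjoint blocks of the $m$ arguments. The kernels depend on $P$ but not on the sample size.

We use (7) to define $h_m$ and $\Psi_m$ outside the event of Lemma 2 as well. By (6),
$$|g_m|+|\psi_m|\le C\prod_{j\le m}\Xi_j\bar\zeta_j^{\,C}.\tag{8}$$
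Since $E(\Xi\bar\zeta^{\,C})^r\le C_r\pi^{1-r}p^{Cr}$, every fixed moment of $P_n(\Xi\bar\zeta^{\,C})$ is bounded by a power of $D$. Exceptional events are thus negligible in moments of $h_m$ and $\Psi_m$. In particular, $E\Psi_m^2\le C\varepsilon^{2m}$.

*Lemma 3.* For independent arguments, unit $u$ and fixed $m$,
$$\|u^Tg_m\|_2+\|u^Tg_m^0\|_2+k^{-1/2}\|g_m-g_m^0\|_2\le Cp^{(m-1)/2}\pi^{-m/2},$$
$$\|\psi_m-\psi_m^0\|_2\le Ck^{1/2}p^{(m-2)/2}\pi^{-m/2}\qquad(m\ge2).$$

*Proof.* We use induction in (7), where different factors are independent. The inductive hypothesis implies $\|g_j\|_2\le C(p/\pi)^{j/2}$ for $j<m$. A term of $u^Tg_m$ with $a\ge1$ then has norm at most $Cp^{(m-a)/2}\pi^{-m/2}$.

A term with $a=0$ is, given the other factors, a linear functional of $g_{m_1}$ with norm at most $C\prod_{j\ge2}|g_{m_j}|$. The directional bound for $g_{m_1}$ gives $Cp^{(m-1)/2}\pi^{-m/2}$. The same argument applies to $g_m^0$.

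The vector $\Pi(g_m-g_m^0)=\Pi g_m$ has $k$ coordinates, so it obeys the stated bound. For the other coordinates, subtract the two recursions and telescope. Each resulting term has a factor $g_j-g_j^0$, whose bound is that of $g_j$ multiplied by $\sqrt{k/p}$. If $a=0$, the form is deterministic and bounded, and the claim follows. If $a\ge1$, summing over coordinates costs $\sqrt p$ and gives $Ck^{1/2}p^{(m-a)/2}\pi^{-m/2}$.

Telescoping $\psi_m-\psi_m^0$ gives terms of norm at most $Ck^{1/2}p^{(m-a-1)/2}\pi^{-m/2}$, with $a\ge1$. $\square$

### 3.4 The uncorrected statistic

*The quadratic and cubic terms.* Since $g_1=\Pi_{\mathcal E}w/\pi$, we have $2D(\Psi_2-\Psi_2^0)=|\xi|^2$.

Write $x_j=g_1(O_j)$, so that $|x_j|\le C\Xi_j\bar\zeta_j$. By (7), the cubic kernel of either problem is a linear combination of
$$G_{21}(O_1,O_2)[x_3],\qquad G_{12}(O_1)[x_2,x_3],\qquad G_{03}[x_1,x_2,x_3],$$
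with permuted arguments. Let $\psi_{ij\ell}$ be the symmetrization of $\psi_3-\psi_3^0$, evaluated at $(O_i,O_j,O_\ell)$. We claim that
$$\|\psi_{123}\|_2+\|E(\psi_{112}\mid O_2)\|_2\le Cp\pi^{-3/2},\qquad\|\psi_{112}\|_2+E|\psi_{111}|\le Cp^2\pi^{-2}.\tag{9}$$
Lemma 3 bounds $\psi_{123}$. The last two bounds follow from $|\psi_{123}|\le C\Xi_1\Xi_2\Xi_3(\sum\bar\zeta_j)^4$, which holds pointwise. For the conditional mean there are three cases.

- For $G_{21}$, the pointwise bound holds with exponent 2 in place of 4, and this suffices.
- The conditional means of $G_{12}(O_1)[x_1,x_2]$ and $G_{03}[x_1,x_1,x_2]$ have the form $v^Tx_2$, with $v$ deterministic. By (6), $|v|\le Cp/\pi$, and $\|v^Tx_2\|_2\le C|v|\pi^{-1/2}$.
- For $G_{12}(O_2)[x_1,x_1]$, Minkowski's inequality gives $C\pi^{-1/2}E|x_1|^2\le Cp\pi^{-3/2}$.

Now split $\sum_{i,j,\ell}\psi_{ij\ell}$ according to which indices coincide. In $\sum_{i\ne j}\psi_{iij}$, separate the conditional means given $O_j$. By degeneracy and (9), the total is $O_p(n^{3/2}p\pi^{-3/2}+np^2\pi^{-2})$. Multiplying by $2D/n^3$ and using (5) with $M=3$, we get
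$$2\Delta=|\xi|^2+O_p\big(p/\sqrt D+p^2/D+D^{-1/5}\big).\tag{10}$$

*The law of $|\xi|^2$.* We have $|u^Tw(h)|\le\pi\kappa\Theta_h\zeta(u)$ and $\pi\kappa\le2$. Hence $E|u^Ty_i|^r\le C\pi D^{-r/2}$ for $r=2,3,4$, and $\|B\|\le C$. It follows that
$$\sum_i|y_i|^2=\sum_j\lambda_j+O_p(k/\sqrt D)=\sum_j\lambda_j+o_p(\sqrt k).\tag{11}$$
Independent $N(0,B_{11}/n)$ vectors satisfy the same bounds.

Replace the $y_i$ by such vectors, one at a time, in $k^{-1/2}\sum_{i\ne j}y_i^Ty_j$. This expression is affine in $y_i$. Its coefficient is $2k^{-1/2}\sum_{j\ne i}y_j$, whose norm has a bounded fourth moment. For a test function with three bounded derivatives, the total change in expectation is therefore $O(n\pi D^{-3/2})=O(D^{-1/2})$.

By Carbery and Wright[19] (2001), a quadratic polynomial in Gaussian variables with unit variance falls in an interval of length $a$ with probability at most $C\sqrt a$. So (C3) gives $F(x+a\sqrt k)-F(x)\le C\sqrt a$ for all $x$. Consequently
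$$\sup_x|P(|\xi|^2\le x)-F(x)|\to0,\tag{12}$$
and (12) remains true after adding $o_p(\sqrt k)$ to $|\xi|^2$.

*The estimated weights.* Fix a unit $u$ and $h\in H$. Suppose that $\varepsilon'\le C\varepsilon$ bounds the following quantities:

- the uniform errors of $S^{(0)}$, $u^TS^{(1)}$ and $u^TS^{(2)}u$;
- $|(P_n-P)(u^Tw)^2|/\pi$;
- $\sup_g|(\mu_n-\mu)g|/\|g\|_V$.

Replace first $S^{(r)}$ by $s^{(r)}$, and then $\mu_n$ by $\mu$. This gives
$$|u^T\{\hat A(h)-A(h)\}u|\le C\varepsilon',\qquad |u^T(W-w)|\le\varepsilon'\pi\kappa\Theta_h\zeta(u).$$
Lemma 1 gives $P_n\{\kappa\Theta_h^2\zeta(u)^2\}\le C$, so also $|u^T\{\hat B(h)-B(h)\}u|\le C\varepsilon'$.

The family $(u^Tw(h))^2/\pi$ is admissible. By Section 3.1, we may take $\varepsilon'=C\varepsilon$ uniformly over $H$ and a net of directions. Thus, w.o.p.,
$$\sup_{h\in H}\{\|\hat A(h)-A(h)\|+\|\hat B(h)-B(h)\|\}\le C\varepsilon.\tag{13}$$
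At $h=0$ and for fixed $u$, we may take $\varepsilon'=\Lambda D^{-1/2}$.

Put $\hat h=\hat\beta-\beta^*$, $\mathsf a=\hat A(\hat h)-I$ and $\mathsf b=\hat B(\hat h)-B$. Both matrices have norm $O(\varepsilon)$. Weyl's inequality and a Neumann expansion give
$$\max_j|\hat\lambda_j-\lambda_j|\le C\varepsilon,\qquad\sum_j(\hat\lambda_j-\lambda_j)=\operatorname{tr}\{\mathsf b_{11}-2(\mathsf aB)_{11}+B_{11}\mathsf a_{11}\}+O(k\varepsilon^2).\tag{14}$$

The trace needs a finer bound. The set $H$ is the unit ball of a norm, so Schwarz's lemma applied to $h(z)$ shows that $z\hat h\in H$ for $|z|\le R$. By (13), the analytic function $z\mapsto u^T\{\hat B(z\hat h)-B(z\hat h)\}u$ is bounded by $C\varepsilon$ on this disc. Its values at $0$ and $1$ therefore differ by $O(\varepsilon^2)$. Its value at $0$ is $O(\Lambda D^{-1/2})$.

Also $u^T\{B(\hat h)-B\}u=v^Th_1+O(\varepsilon^2)$ for a bounded deterministic $v$, and $|v^Th_1|\le\Lambda D^{-1/2}$ by Lemma 1. Hence w.o.p. $u^T\mathsf bu=O(\varepsilon^2+\Lambda D^{-1/2})$, and likewise for $\mathsf a$. By polarization, the trace in (14) is a combination of $O(k)$ such forms with bounded coefficients. So, w.o.p.,
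$$\sum_j(\hat\lambda_j-\lambda_j)=O(k\varepsilon^2+k\Lambda D^{-1/2})=O(kp/D)+o(\sqrt k).\tag{15}$$

Given the data, $\sum(\hat\lambda_j-\lambda_j)(\chi_j^2-1)$ has variance $O(k\varepsilon^2)$. Therefore
$$\sup_x\Big|\hat F\big(x+\textstyle\sum\hat\lambda_j\big)-F\big(x+\sum\lambda_j\big)\Big|\to0\quad\text{in probability}.\tag{16}$$
If $p^2=o(D\sqrt k)$, the errors in (10) and (15) are $o_p(\sqrt k)$. We have proved the following.

*Theorem 2.* Under (C1)–(C4), the expansion (10) holds. If in addition $p^2=o(D\sqrt k)$, then
$$\sup_x\Big|P(2\Delta\le x)-P\Big(\sum_{j=1}^k\lambda_j\chi_j^2\le x\Big)\Big|\to0,$$
and the p-value $1-\hat F(2\Delta)$ converges in distribution to the uniform law on $[0,1]$.

### 3.5 The jackknifed statistic

Fix $M$, and for $j\le M$ put
$$n_j=\lfloor n/j\rfloor,\qquad c_j=\prod_{\ell\le M,\ \ell\ne j}\frac{n_j}{n_j-n_\ell}.$$
The $c_j$ are bounded. By Lagrange interpolation, $\sum_jc_jf(1/n_j)=f(0)$ for every polynomial $f$ of degree below $M$.

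Let $d=\sum\delta_i$. For each $j$, draw $d^2$ subsets of size $n_j$, independently and uniformly. Let $\bar\Delta_j$ be the average of $\Delta$ over these subsets, and define
$$T_M=\sum_{j=1}^Mc_j\frac n{n_j}\,2\bar\Delta_j+\sum_{j=1}^k\hat\lambda_j.$$

Suppose that $M\ge3$ and $p^{M+1}=o(kD^{M-1})$. Then $D\varepsilon^{M+1}=o(\sqrt k)$. With probability tending to one, $D/2\le d\le2D$. Each subsample satisfies (C1)–(C4) with a larger $K$, so (5) holds on all drawn subsets by a union bound. For each drawn subset $S$,
$$\frac n{n_j}2\Delta_S=2D\sum_{m=2}^MV_m(S)+o(\sqrt k),$$
where $V_m(S)$ is the V-statistic on $S$ with kernel $\psi_m-\psi_m^0$.

We have $EV_m(S)^2\le C\varepsilon^4$. By Chebyshev's inequality given the data, replacing the average of $DV_m(S)$ over the drawn subsets by its average over all subsets costs $O_p(\varepsilon^2)$.

The average of $V_m(S)$ over all subsets of size $N$ is a sum over the patterns of coincidence among $m$ indices. A pattern with $r$ distinct indices contributes
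$$N(N-1)\cdots(N-r+1)/N^m$$
times the full-sample average of the kernel over that pattern. This factor is a polynomial in $1/N$ of degree below $m$. Its constant term is one if $r=m$, and zero otherwise. So the weights $c_j$ leave exactly the full-sample U-statistic $U_m$.

By degeneracy and Lemma 3,
$$D\|U_m\|_2\le CDn^{-m/2}\|\psi_m-\psi_m^0\|_2\le C\sqrt k\,(p/D)^{(m-2)/2},$$
which is $o(\sqrt k)$ for $m\ge3$. Finally, $2DU_2=\frac n{n-1}\sum_{i\ne j}y_i^Ty_j$. Together with (11), (12) and (16), this proves the next theorem.

*Theorem 3.* Assume (C1)–(C4). Let $M\ge3$ be fixed, with $p^{M+1}=o(kD^{M-1})$. The last condition holds automatically if $M\ge2K$. Then
$$T_M-\sum_j\hat\lambda_j=|\xi|^2-\sum_j\lambda_j+o_p(\sqrt k),$$
and the p-value $1-\hat F(T_M)$ converges in distribution to the uniform law on $[0,1]$.

## 4 Likelihood confidence intervals

Let $k=1$, and let $z_\alpha$ be the upper $\alpha$ normal quantile, with $\alpha<1/2$. The CI of Shao and Guo, with its scale factor evaluated at $\hat\beta$, is
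$$\mathcal I=\big\{\varphi:\ 2\{l(\hat\beta)-\sup_\eta l(\varphi,\eta)\}\le\hat\lambda_1z_\alpha^2\big\}.$$

Since $R\hat h\in H$, the ball of radius $D^{-1/2}\log D$ about $\hat h$ lies in $H$ w.o.p. On this ball the Hessian of $l$ is $-D\{I+o(1)\}$, by (13). By concavity, the set of $\beta$ with $2\{l(\hat\beta)-l(\beta)\}\le\hat\lambda_1z_\alpha^2$ lies between two balls about $\hat\beta$ of radii $z_\alpha(\lambda_1/D)^{1/2}\{1\pm o(1)\}$. So the endpoints of $\mathcal I$ are
$$\hat\varphi\pm z_\alpha(\lambda_1/D)^{1/2}\{1+o_p(1)\}.\tag{17}$$
The length is thus correct throughout (C4), and only the centre can be wrong.

To study the centre, note that $u^Th(z,0)=\partial_\sigma\Psi(z,0)$. Lemma 2 and Cauchy's estimate in both variables give, w.o.p.,
$$|u^T(h_m-h_m^{(i)})|\le C\gamma_iR^{-m}\qquad\text{for all }i.$$
Here $h_m^{(i)}$ is $h_m$ with all terms involving $O_i$ deleted. By (8), we always have $\sum_i|h_m-h_m^{(i)}|^2\le C\{P_n(\Xi\bar\zeta^{\,C})\}^{2m}$, so the exceptional event is negligible. By (1), $\sum_iE\gamma_i^2\le\Lambda R^2/D$. The inequality of Efron and Stein[20] (1981) now yields
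$$\operatorname{var}(u^Th_m)\le\sum_iE\{u^T(h_m-h_m^{(i)})\}^2\le\Lambda\varepsilon^{2(m-1)}/D.$$
This is $o(1/D)$ for $m\ge2$. If $M\ge1$ and $p^{M+1}=o(D^M)$, then $\sqrt D\varepsilon^{M+1}\to0$, and (5) gives
$$\sqrt D(\hat\varphi-\varphi^*)=\xi+\sqrt D\,b_M(n)+o_p(1),\qquad b_M(n)=\sum_{m=2}^ME(e_1^Th_m).\tag{18}$$
Lyapunov's theorem shows that $\xi/\sqrt{\lambda_1}$ is asymptotically standard normal. By the counting in Section 3.5 and degeneracy, $b_M(N)$ is, for given $P$, a polynomial in $1/N$ of degree below $M$ with no constant term.

For each $j\le M$, take $j$ disjoint blocks of $n_j$ subjects, chosen independently of the data. Let $\bar\varphi_j$ be the average of the $j$ block estimates, and put $\tilde\varphi=\sum_jc_j\bar\varphi_j$. This takes $M(M+1)/2$ Cox fits.

Apply (18) to each block. The bias terms cancel. The linear term of each $\bar\varphi_j$ differs from $\xi$ by $O_p(n^{-1/2})$, since fewer than $j$ subjects are left out. Hence $\sqrt D(\tilde\varphi-\varphi^*)=\xi+o_p(1)$.

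Finally, suppose that the first covariate is a treatment code, equal to $\pm1$ with equal probabilities, and independent of $X$, $\delta$ and the other covariates. Reversing its sign preserves $P$. Hence $\varphi^*=0$, and the standardization can be taken block diagonal. Reversing all treatment codes changes the sign of each $e_1^Th_m$, so $b_M(n)=0$ for every $M$. With (17), these facts give the following.

*Theorem 4.* Assume (C1)–(C4) and $k=1$.

(a) Let $M\ge1$ be fixed, with $p^{M+1}=o(D^M)$, as holds automatically if $M\ge K$. Then the interval $\mathcal I+(\tilde\varphi-\hat\varphi)$ misses $\varphi^*$ on each side with probability tending to $\alpha$. For $M=1$ this interval is $\mathcal I$, and the condition is $p^2=o(D)$.

(b) Suppose that the first covariate is a 1:1 treatment code independent of all other data. Then $\varphi^*=0$, and $\mathcal I$ itself misses zero on each side with probability tending to $\alpha$, with no further restriction on $p$.

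## 5 Example

We now show that the growth condition in Theorem 2 cannot be weakened. The construction reduces to an exponential family, the setting in which Portnoy[7] found the barrier $p^2=o(n)$.

Take any sequences $k\le p$ and $D$ that satisfy (C4) and $\liminf p^2/(D\sqrt k)>0$. Put $n=\lceil D^4\rceil$. Let failure times be exponential and independent of the covariates, with censoring at $\tau=1$ and event probability $D/n$. Let $\omega$ be Bernoulli$(1/2)$, and let $\Gamma,\Gamma'$ be standard normal vectors, all independent. The covariates are constant in time.

- If $k\le p/2$, the tested covariates are $(2\omega-1,\Gamma')$. The nuisance covariates are $\sqrt2\omega\Gamma$, of dimension $q=p-k$.
- If $k>p/2$, the tested covariates are $\sqrt2\omega\Gamma$, of dimension $q=k$. The nuisance covariates are $\Gamma'$.

The Cox model is correct, with $\beta^*=0$ and $A=B=I$. Conditions (C1)–(C3) hold for a suitable $K$, and $F$ is the $\chi^2(k)$ law. Put $b=q/(2\sqrt D)$. Since $q\ge p/2$, we have $\liminf b^2/\sqrt k>0$.

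Consider first the criterion
$$l^\circ(\beta)=\sum_i\delta_i\beta^TZ_i-d\log Ee^{\beta^TZ},$$
with likelihood ratio statistic $2\Delta^\circ$. Let $s$ and $y$ be the means of $2\omega-1$ and $\sqrt2\omega\Gamma$ over the $d$ subjects with events. Then $\sqrt d\,s$ is asymptotically standard normal. Given the $\delta_i$ and $\omega_i$, the variable $d|y|^2/(1+s)$ is $\chi^2(q)$. In particular, $\sqrt d|y|^2/2=b\{1+o_p(1)\}$.

The $\Gamma'$ block separates from the others. Let $\gamma$ be the coefficient of $\sqrt2\omega\Gamma$. When $2\omega-1$ is absent or has coefficient zero, the rest of $l^\circ/d$ is
$$\gamma^Ty-|\gamma|^2/2-\log\cosh(|\gamma|^2/2).$$
Its maximum is $|y|^2/2-|y|^4/8+O(|y|^6)$, attained at $\gamma=ty$ for some $t\in(0,1]$.

When $2\omega-1$ has a free coefficient $a$, put $a'=a+|\gamma|^2/2$. The rest of $l^\circ/d$ is then
$$a's-\log\cosh a'+\gamma^Ty-(1+s)|\gamma|^2/2.$$
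Its maximum is $s^2/2+O(s^4)+|y|^2/\{2(1+s)\}$, attained at $a'=\operatorname{artanh}s$ and $\gamma=y/(1+s)$. Subtracting,
$$2\Delta^\circ=\begin{cases}\chi^2(k-1)+(\sqrt d\,s-b)^2+o_p(b^2),&k\le p/2,\\ \chi^2(k)-b^2+o_p(b^2),&k>p/2.\end{cases}\tag{19}$$
In the first line the chi-square variable is independent of $\sqrt d\,s$.

It remains to compare $l$ with $l^\circ$. Let $\beta^\circ$ be the full or constrained maximizer of $l^\circ$. The formulas above give $|\beta^\circ|=o_p(1)$. They also give
$$\max_{i:\delta_i=1}|Z_i^T\beta^\circ|=O_p\{p/D+(p\log D/D)^{1/2}\}=o_p(1),$$
on separating the $i$th term from each mean and using Gaussian tails for the rest.

The censored subjects belong to every risk set. Given the $\delta_i$, their covariates are independent of $\beta^\circ$. Hence, for $r=0,1$ and uniformly in $t\le1$,
$$S^{(r)}(\beta^\circ,t)=E\{e^{\beta^TZ}Z^{\otimes r}\}\big|_{\beta=\beta^\circ}+O_p\big(\sqrt{p/n}+D\sqrt p/n\big).$$
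The error is $O_p(D^{-3/2})$. So $l(\beta^\circ)-l(0)=l^\circ(\beta^\circ)+o_p(1)$, and the gradient of $l$ at $\beta^\circ$ in the free coordinates is $o_p(1)$. By (5), the corresponding maximizer of $l$ lies within $o_p(1)$ of $\beta^\circ$. Concavity now gives $2\Delta=2\Delta^\circ+o_p(1)$.

Pass to a subsequence along which one line of (19) applies, $b^2/\sqrt k\to b_0\in(0,\infty]$, and $k$ is constant or diverges.

- If $b_0=\infty$, the rejection probability tends to one in the first case and to zero in the second.
- If $b_0<\infty$ and $k$ is constant, the first case applies, and the limit is a non-central chi-square law.
- If $b_0<\infty$ and $k\to\infty$, then $(2\Delta-k)/\sqrt{2k}$ tends to $N(\pm b_0/\sqrt2,1)$.

This proves the following.

*Theorem 5.* Let $k\le p$ and $D$ satisfy (C4) and $\liminf p^2/(D\sqrt k)>0$. Then there are sample sizes and correctly specified Cox models satisfying (C1)–(C4) such that, for every $\alpha\in(0,1)$,
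$$\liminf\big|P\{2\Delta>F^{-1}(1-\alpha)\}-\alpha\big|>0.$$

For $k=1$, the example is a randomized trial fitted with treatment-by-covariate interactions. Since $\hat\lambda_1\to1$ in probability, the coverage of $\mathcal I$ tends to zero when $p^2/D\to\infty$. The translated interval of Theorem 4(a), with $M\ge K$, remains valid.

## 6 Discussion

Under (C1)–(C4), the number of events determines how large a misspecified Cox model may be. The usual robust likelihood ratio test is guaranteed up to the sharp boundary $p^2=o(D\sqrt k)$. Beyond it, the jackknife restores validity for $p$ up to any fixed power of $D$ below one.

Condition (C1) excludes follow-up that continues until the risk set is exhausted. Condition (C2) excludes diverging hazard ratios and increasingly rare binary covariates. We do not treat $p$ proportional to $D$, and we do not claim that the orders $M$ in Theorems 3 and 4 are the smallest possible. The results are asymptotic, and the corrections have not been assessed by simulation.
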